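\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\THB}{\mathrm{TH}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\statement}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}

\title{The Lov\'asz bound is tight for causal models with one latent variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A causal structure makes certain observations mutually exclusive, and the graph
of these relations limits their probabilities: by its independence number if
the latent factor is classical, and by its Lov\'asz number if it is quantum. The
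second limit is known not to be attained even by the pentagon, in the
instrumental scenario or in any Bell scenario, when each vertex is a single
string of outcomes. Here we let a vertex be any yes/no question about the
outcomes, and ask whether causal structure still forces a bound below the
Lov\'asz number. We prove that it does not, for any graph. A sequence of binary
treatments and outcomes, with one instrument and one latent variable, reproduces
every point of the theta body to arbitrary accuracy, while its classical
correlations form exactly the stable set polytope. For the pentagon we give a
five-qubit Bell inequality with classical bound $2$ and quantum maximum exactly
$\sqrt5$. For general graphs, however, we show that arrows between the observed
variables are indispensable.
\end{abstract}

\section{INTRODUCTION}
A causal hypothesis can be tested on observational data even when it involves a
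variable that nobody can measure. The standard example is the instrumental
scenario, whose distributions obey the inequalities of Pearl \cite{pearl1995}
and Bonet \cite{bonet2001}. These inequalities rest on a classical description
of the latent factor, and an entangled state can violate them while respecting
every arrow of the causal structure \cite{chaves2018,himbeeck2019}. One would
therefore like general methods that bound the quantum correlations of a causal
model as well as the classical ones.

Such a method was proposed by Poderini, Chaves, Agresti, Carvacho and Sciarrino
\cite{poderini2019}, building on the approach to contextuality of Cabello,
Severini and Winter \cite{csw2014}. To any causal model with a single latent
variable they attach a graph $G$ whose edges join exclusive events. A weighted
sum of probabilities is then at most the independence number $\alpha(G,w)$
classically, and at most the Lov\'asz number $\theta(G,w)$ in quantum theory.
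For a single quantum system the latter bound is always attained, since any two
orthogonal projectors count as exclusive \cite{csw2014}. In a causal model much
more is required: exclusivity must follow from the arrows alone, whatever the
devices do.

This requirement appears to have a price. Some special graphs, such as those of
the Clauser-Horne-Shimony-Holt inequality and of graph states, do reach their
Lov\'asz number \cite{sadiq2013,cpss2013}. But Bonet's inequality, whose graph
is the pentagon $C_5$, stops at $(3+\sqrt2)/2\approx2.207$
\cite{himbeeck2019,poderini2019}, short of the value
$\theta(C_5)=\sqrt5\approx2.236$ of a single qutrit \cite{kcbs2008}. Bipartite
Bell inequalities with this graph do no better \cite{sadiq2013}, a gap that the
multigraph refinement of \cite{rabelo2014} accounts for. Porto, Rabelo, Terra
Cunha and Cabello \cite{porto2023} proved that no odd cycle of length at least
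five attains its Lov\'asz number in any Bell scenario, and conjectured the same
for the complements of these cycles. In these works a vertex prescribes one
outcome for each party involved. In a related direction, Cabello
\cite{cabello2021} converts any form of contextuality into bipartite
non-locality by enlarging the graph. He notes that this changes the gap between
the classical and quantum values, and suggests that no method preserves it in
general.

The bounds $\alpha$ and $\theta$ apply unchanged when a vertex is a \emph{set}
of outcome strings, which we call a test. Moreover, the models of
\cite{poderini2019} are more general than Bell scenarios, since they allow
arrows among the observed variables. We ask what the best quantum bound on a
graph of exclusive tests is over this whole class, and find that it is
$\theta(G,w)$, for every graph and all weights. We also show that the pentagon
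reaches $\sqrt5$ exactly with five qubits, and that the general statement fails
if the arrows among observed variables are removed.

We begin by defining tests and recalling the two graph bounds. We then present
the three results and their consequences. The longer proofs are given in full in
the supplemental material.

\section{CAUSAL MODELS, TESTS AND THEIR EXCLUSIVITY GRAPHS}
We work with the causal models of \cite{poderini2019}. There are instruments,
whose joint value is $x$, and observed variables $A_1,\dots,A_N$, all with
finitely many values and connected by a directed acyclic graph. One latent
variable $\Lambda$, independent of the instruments, is a parent of every $A_i$.
We write $\pa_i$ for the values of the other parents of $A_i$. If no arrow joins
two of the $A_i$, we speak of a \emph{Bell scenario}, and call $\pa_i$ the
setting of party $i$.

A classical strategy is a mixture of deterministic ones, in which each $a_i$ is
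a function of $\pa_i$. A quantum strategy gives
\begin{equation}
    p(a|x)=\bra\psi\bigotimes_{i=1}^N E^i_{a_i|\pa_i}\ket\psi ,
    \label{eq:quantum}
\end{equation}
where $\{E^i_{a_i|\pa_i}\}_{a_i}$ is a measurement on the $i$-th factor of the
state. Dimensions are not restricted, so we may take the state pure and the
measurements projective. Two events $a|x$ and $a'|x'$ are \emph{exclusive} if
$\pa_i=\pa_i'$ and $a_i\ne a_i'$ for some $i$. In Bell scenarios this is local
orthogonality \cite{fritz2013}. Exclusive events have orthogonal projectors in
\eqref{eq:quantum}. Two different events with the same $x$ are always exclusive,
as one sees from the first variable, in causal order, on which they differ.

A \emph{test} $T$ consists of one value $x$ and a set of accepted strings $a$.
Its probability $p(T)$ is the sum of $p(a|x)$ over that set, and in a quantum
strategy it is described by a projector. Two tests are \emph{exclusive} if every
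event accepted by one is exclusive with every event accepted by the other.
Equivalently, no deterministic strategy passes both. Given a finite graph $G$,
with vertex set $V$ and adjacency $\sim$, a \emph{realization} of $G$ is a
family of tests $(T_v)_{v\in V}$ in one causal model such that $T_u$ and $T_v$
are exclusive whenever $u\sim v$.

Let $\STAB(G)$ be the convex hull of the indicator vectors of independent sets.
An \emph{orthonormal labelling} of $G$ is a family of unit vectors
$y_v\in\Real^d$ with $y_u\cdot y_v=0$ for $u\sim v$, and the theta body is
\begin{equation}
    \THB(G)=\bigl\{\bigl((y_v\cdot\phi)^2\bigr)_{v\in V}:\
    y\text{ an orthonormal labelling},\ \|\phi\|=1\bigr\}.
\end{equation}
For weights $w_v\ge0$, the maxima of $\sum_v w_vq_v$ over $q$ in these two sets
are $\alpha(G,w)$ and $\theta(G,w)$. The theta body is compact and convex,
contains $\STAB(G)$, and equals it if and only if $G$ is perfect \cite{gls1986}.

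In a realization of $G$, the tests passed by a deterministic strategy form an
independent set, so classical vectors $(p(T_v))_v$ lie in $\STAB(G)$. Quantum
vectors lie in $\THB(G)$. Indeed, if $E_v$ is the projector of $T_v$, we view
the Hilbert space as a real one and take $\phi=\psi$ and
$y_v=E_v\psi/\|E_v\psi\|$, using a new orthogonal direction when $E_v\psi=0$.
Thus
\begin{equation}
    \sum_v w_v\,p(T_v)\le\alpha(G,w)\quad\text{(classical)},\qquad
    \sum_v w_v\,p(T_v)\le\theta(G,w)\quad\text{(quantum)}.
    \label{eq:bounds}
\end{equation}

\section{REACHING THE LOV\'ASZ BOUND IN A CAUSAL MODEL}

\subsection{THE SEQUENTIAL INSTRUMENTAL SCENARIO}
One family of causal structures will serve for all graphs. The \emph{sequential
instrumental scenario} of length $n$ has one instrument $X$, binary treatments
$S_1,\dots,S_n$ and binary outcomes $A_1,\dots,A_n$, with arrows
\begin{equation}
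    X,A_1,\dots,A_{t-1}\ \longrightarrow\ S_t\ \longrightarrow\ A_t
    \qquad(t=1,\dots,n).
\end{equation}
The latent variable is a parent of all treatments and outcomes. For $n=1$ this
is the usual instrumental scenario. We use only simple quantum strategies. The
latent variable is a state of $n$ qubits, each $S_t$ is a function of its
observed parents, and $A_t$ is the result of measuring qubit $t$ in the
\emph{standard} basis $\{\ket0,\ket1\}$ if $S_t=0$, or in the \emph{diagonal}
basis $\{\ket+,\ket-\}$ if $S_t=1$.

\statement{Result 1}{Let $y$ be an orthonormal labelling of a finite graph $G$
in $\Real^d$, and let $\epsilon>0$. For some $n$ there are tests $(T_v)_{v\in
V}$ in the sequential instrumental scenario of length $n$, with $X$ taking
values in $V$, a rule for the treatments, and a linear isometry
$W:\Real^d\to(\Real^2)^{\otimes n}$ with the following properties.
\begin{enumerate}
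\item[(a)] Two tests $T_u$ and $T_v$ are exclusive if and only if $u\sim v$, and
the classical vectors $(p(T_v))_v$ form exactly $\STAB(G)$.
\item[(b)] For every unit vector $\phi\in\Real^d$, the state $W\phi$ gives
$|p(T_v)-(y_v\cdot\phi)^2|\le\epsilon$ for all $v$.
\end{enumerate}
Consequently, the closure of the set of quantum vectors of all realizations of
$G$ is $\THB(G)$, and the supremum of $\sum_v w_v\,p(T_v)$ is $\theta(G,w)$.}

The construction works as follows. Suppose that we record coherently, in a flag
qubit, the value of a reflection $r$ that reverses $y_u$ and fixes the vectors
of all neighbours of $u$. The test for $u$ reads the flag and requires $1$. The
tests for its neighbours read it and require $0$, so they are exclusive with it.
Any other test would be disturbed by this reading, and instead erases the flag
by measuring it in the diagonal basis. As in measurement-based computation
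\cite{raussendorf2001}, this leaves a known byproduct, either $1$ or $r$, to
which later treatments can adapt.

The obstacle is that byproducts multiply the vectors still to be dealt with.
Reflections generically generate an infinite group, and the process need not
end. We overcome this one colour class of $G$ at a time. After a small
perturbation in a larger space, which keeps every orthogonality exact, the
reflections of one class become permutations of a finite set. A long random
sequence of flags then completes all tests of that class with high probability.
What remains is the same problem for a larger graph with fewer colours.

Result 1 has several direct consequences. First, a graph has a realization with
a quantum violation of the classical bound in \eqref{eq:bounds}, for some
weights, if and only if it is imperfect. In particular all odd cycles and
anticycles on at least five vertices, the minimal candidates of
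\cite{poderini2019}, give violations arbitrarily close to their Lov\'asz number.

Second, if the treatments are regarded as freely chosen settings, we obtain a
Bell inequality for $n$ parties with two binary measurements each,
\begin{equation}
    \sum_{v}w_v\sum_{(s,a)\in T_v}p(a|s)\le\alpha(G,w).
    \label{eq:bell}
\end{equation}
The bound holds because, in our construction, exclusivity is always due to some
$A_t$. The inner sums reproduce, one by one and within $\epsilon$, the
probabilities of any quantum contextuality experiment with graph $G$. So with
many parties there is a conversion of contextuality into non-locality that
preserves the gap discussed in \cite{cabello2021} up to an arbitrarily small
error.

Third, the almost quantum correlations of a Bell scenario lie in the theta body
of its exclusivity graph, and some of them are not quantum
\cite{afls2015,almost2015}. They are nevertheless limits of quantum
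probabilities of tests with the same exclusivity relations in a larger causal
model. No constraint that depends only on the graph and holds for all quantum
causal models can separate them from the quantum set by a positive margin.

\subsection{THE PENTAGON WITH FIVE QUBITS}
For the pentagon there is a small and exact realization, which needs no arrows
among the observed variables. Place five parties on a ring, labelled modulo $5$,
each with settings and outcomes in $\{0,1\}$. Whenever party $j$ has setting $1$
and parties $j\pm1$ have setting $0$, define
\begin{equation}
    f_j=\begin{cases}
    1&\text{if }a_{j-1}=a_{j+1}=1,\\
    a_j&\text{if }a_{j-1}=a_{j+1}=0,\\
    0&\text{otherwise.}
    \end{cases}
\end{equation}
The test $T_j$ gives setting $1$ to parties $j$ and $j+2$ and setting $0$ to the
others. It accepts if $f_j=1$ and $f_{j+2}=0$.

\statement{Result 2}{The tests $T_0,\dots,T_4$ realize the pentagon. The maximum
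of $\sum_jp(T_j)$ is $2$ classically and $\sqrt5$ in quantum theory, and the
latter is attained with five qubits.}

The tests $T_j$ and $T_{j+2}$ give the same settings to parties $j+1,j+2,j+3$
and require opposite values of $f_{j+2}$. They are therefore exclusive, and both
upper bounds follow from \eqref{eq:bounds}. A deterministic strategy passes
$T_0$ and $T_1$ if parties $0$ and $1$ output their settings and the others
output $0$.

For the quantum strategy put $g=(\sqrt5-1)/2$, so that $g+g^2=1$ and
$\sqrt5-g=1/g$. Setting $0$ is the standard basis. Setting $1$ gives outcome $1$
on $\ket\chi=\sqrt g\ket0+g\ket1$ and outcome $0$ on the orthogonal vector. The
event $f_j=1$ then has projector
\begin{equation}
    F_j=\ket{11}\bra{11}_{j-1,j+1}
    +\ket{00}\bra{00}_{j-1,j+1}\otimes\ket\chi\bra\chi_j .
\end{equation}
We have borrowed these operators from the Hamiltonian of the Fibonacci anyon
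chain \cite{feiguin2007}. Let $\ket o$ be the string of five zeros, $\ket{s_j}$
the string with a single $1$ at position $j$, and $\ket{d_j}$ the string with
ones exactly at $j\pm1$. The state is the normalization of
\begin{equation}
    \ket\Psi=\sqrt5\,g\ket o-g^{3/2}\sum_j\ket{s_j}-\sum_j\ket{d_j},
    \qquad \|\Psi\|^2=5(g^2+g^3+1)=5/g .
\end{equation}
The only string in $\Psi$ with ones at both $4$ and $1$ is $d_0$. Those with
zeros at both positions form the pairs $(o,s_0)$, $(s_2,d_1)$ and $(s_3,d_4)$,
each differing only at position $0$. Their overlaps with $\chi$ are $\sqrt g$,
$-1$ and $-1$, so
\begin{equation}
    F_0\ket\Psi=-\ket{d_0}+\sqrt g\bigl(\sqrt g\ket o+g\ket{s_0}\bigr)
    -\bigl(\sqrt g\ket{s_2}+g\ket{d_1}\bigr)
    -\bigl(\sqrt g\ket{s_3}+g\ket{d_4}\bigr).
\end{equation}
No string here has ones at both $1$ and $3$. Those with zeros at both form the
pairs $(o,s_2)$ and $(s_0,d_1)$, with coefficients $(g,-\sqrt g)$ and
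$(g^{3/2},-g)$. Both are orthogonal to $\chi$, hence $F_2F_0\Psi=0$. By cyclic
symmetry,
\begin{equation}
    p(T_j)=\frac{\|(1-F_2)F_0\Psi\|^2}{\|\Psi\|^2}=\frac{(3+g)g}{5}
    =\frac1{\sqrt5},
\end{equation}
which proves Result 2. This is consistent with \cite{sadiq2013,porto2023},
because each $T_j$ accepts a set of strings that is not a product of local
events.

\subsection{THE ROLE OF THE ARROWS BETWEEN OBSERVED VARIABLES}
The pentagon might suggest that Bell scenarios are enough for every graph. They
are not, even approximately.

\statement{Result 3}{There are a finite graph $G$, weights $w\ge0$ and $\eta>0$
such that every realization of $G$ in a Bell scenario, with any number of
parties, settings and outcomes, satisfies $\sum_vw_v\,p(T_v)\le\theta(G,w)-\eta$
for every quantum strategy.}

The reason is that two tests of a Bell scenario can exclude each other only
through the parties to which they give equal settings. Each edge therefore
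carries a binary observable that rules out one of its ends, and the observables
meeting at a vertex commute. For a large enough set of directions in $\Real^3$
this is incompatible with approaching the Lov\'asz number. Inequality
\eqref{eq:bell} escapes the argument because one of its vertices collects events
with many different settings. The arrows $A_i\to S_t$ are what turn such a
collection into a single test.

\section{DISCUSSION}
We have shown that the quantum bound of the exclusivity graph method is optimal
for the class of causal models introduced in \cite{poderini2019}, once vertices
are allowed to be arbitrary tests. Any better bound must use more than the
graph, as the multigraph technique of \cite{rabelo2014} does. The theta body
thus acquires a device-independent meaning: up to closure, it is the set of
quantum probabilities of questions whose exclusivity is guaranteed by causal
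structure. Bell scenarios give this meaning to the value $\sqrt5$, but not to
the Lov\'asz number of every graph.

Result 1 holds for all states $\phi$ at once, so it applies also to real
Kochen-Specker sets. This is compatible with the theorem of Wright and Kunjwal
\cite{wright2023} that product vectors of qubits contain no such set. Our tests
for an orthonormal basis approximately resolve the identity on the image of $W$,
and need not do so elsewhere.

Some limitations remain. The general construction uses a very large number of
qubits, and we do not know whether its supremum is always attained. The graph of
Result 3 comes from a compactness argument and is not explicit. Finally, the
conjecture of \cite{porto2023} on anticycles concerns single events and is not
settled by our results.

\clearpage
\section*{SUPPLEMENTAL MATERIAL}

\subsection*{The reflections along an independent set can be replaced by
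permutations}
A permutation of a finite set $\Omega$ acts orthogonally on $\Real^\Omega$ by
permuting coordinates. The following lemma adapts a known way of approximating
measure-preserving actions of free groups by finite ones
\cite{lubotzky2004,bowen2003}. What we need in addition is that the relations
\eqref{eq:perm} and all orthogonalities hold exactly.

\statement{Lemma 1}{Let $y$ be an orthonormal labelling of $G$ in $\Real^d$, let
$U$ be an independent set, and let $\delta>0$. There are a finite set $\Omega$,
an orthonormal labelling $z$ of $G$ in $\Real^\Omega$, a linear isometry
$J:\Real^d\to\Real^\Omega$ with $\|z_v-Jy_v\|\le\delta$ for all $v$, and
permutations $\pi_u$ of $\Omega$, for $u\in U$, such that
\begin{equation}
    \pi_u^2=1,\qquad \pi_uz_u=-z_u,\qquad \pi_uz_v=z_v\quad\text{for all }v\sim u.
    \label{eq:perm}
\end{equation}}

\noindent\emph{Proof.} Let $\xi$ be uniform on the sphere of radius $\sqrt d$ in
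$\Real^d$, so that the mean of $(\xi\cdot y_v)(\xi\cdot y_{v'})$ is $y_v\cdot
y_{v'}$. Fix $h>0$. The \emph{type} of $\xi$ is the vector $\tau\in\Real^V$
whose entry $\tau_v$ is $\xi\cdot y_v$ rounded towards zero to a multiple of
$h$. There are finitely many types. Let $\mu(\tau)$ be the probability of type
$\tau$. For $u\in U$, let $\mu_u(\tau,\tau')$ be the probability that $\xi$ has
type $\tau$ and its reflection $\xi-2(\xi\cdot y_u)y_u$ has type $\tau'$.

The reflection is a measure-preserving involution. It reverses $\xi\cdot y_u$
and preserves $\xi\cdot y_v$ for $v\sim u$, and rounding is an odd function.
Hence these non-negative numbers satisfy
\begin{gather}
    \sum_\tau\mu(\tau)=1,\qquad \sum_{\tau'}\mu_u(\tau,\tau')=\mu(\tau),\qquad
    \mu_u(\tau,\tau')=\mu_u(\tau',\tau),\nonumber\\
    \mu_u(\tau,\tau')=0\quad\text{unless }\tau'_u=-\tau_u\text{ and }
    \tau'_v=\tau_v\text{ for all }v\sim u.
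    \label{eq:support}
\end{gather}
These conditions define a polytope by linear constraints with integer
coefficients, so its rational points are dense in it. Choose a rational point
$(\nu,(\nu_u)_{u\in U})$ with $\sum_\tau|\nu(\tau)-\mu(\tau)|\le h$, and a
common denominator $M\ge d$ for its coordinates.

Take a set of $M$ points, of which $M\nu(\tau)$ are given type $\tau$. For each
$u\in U$ separately, divide the points of type $\tau$ into blocks
$B_u(\tau,\tau')$ of sizes $M\nu_u(\tau,\tau')$. For $\tau\ne\tau'$, let $\pi_u$
exchange $B_u(\tau,\tau')$ and $B_u(\tau',\tau)$ through a bijection and its
inverse. Let it fix the points of each $B_u(\tau,\tau)$. Define the vector
$\tilde z_v$ to have entry $\tau_v/\sqrt M$ at each point of type $\tau$. By
\eqref{eq:support}, the vectors $\tilde z_v$ satisfy \eqref{eq:perm}. Since
$|\tau_v|\le\sqrt d$,
\begin{equation}
    |\tilde z_v\cdot\tilde z_{v'}-y_v\cdot y_{v'}|\le(d+2\sqrt d)\,h
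    \qquad\text{for all }v,v'.
    \label{eq:gram}
\end{equation}

Along an edge with an end in $U$, orthogonality follows from \eqref{eq:perm}.
For every other edge $\{v,v'\}$, put $c=\tilde z_v\cdot\tilde z_{v'}$ and add
one new point, fixed by all $\pi_u$. At this point give $\tilde z_v$ the entry
$\sqrt{|c|}$, give $\tilde z_{v'}$ the entry $-\mathrm{sign}(c)\sqrt{|c|}$, and
give all other vectors the entry $0$. This makes the two vectors orthogonal,
changes no other inner product between distinct vectors, and preserves
\eqref{eq:perm}. Let $\Omega$ be the enlarged set and let $z_v$ be the
normalized vectors. By \eqref{eq:gram}, their Gram matrix tends to that of $y$
as $h\to0$.

It remains to define $J$. Choose vertices whose vectors $y_v$ form a basis of
the span of the labelling. Apply the Gram-Schmidt process to these vectors and,
for small $h$, to the corresponding $z_v$. Let $J$ send the first orthonormal
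family to the second, and extend it isometrically to $\Real^d$, which is
possible as $|\Omega|\ge d$. Each $\|z_v-Jy_v\|$ is a function of the Gram
matrix of $z$ that is continuous near the Gram matrix of $y$ and vanishes there.
So it is at most $\delta$ for small $h$. \hfill$\square$

\subsection*{Orthogonal vectors can be recognized by conflicting procedures}
A \emph{procedure} on $n$ qubits measures them in order, choosing the standard
or the diagonal basis for each as a function of the earlier outcomes, and then
accepts or rejects as a function of all outcomes. When we say that it stops
early, we mean that it measures the remaining qubits in the standard basis and
ignores the results. A \emph{record} is a list of bases and outcomes that obeys
the rule of the procedure, whether or not it has positive probability in a given
state.

Two records \emph{conflict} if at some position they have the same basis and
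different outcomes. Two procedures conflict if every accepted record of one
conflicts with every accepted record of the other. The projector of a procedure
is the sum of the projectors onto the product vectors of its accepted records.
Conflicting procedures have orthogonal projectors.

\statement{Lemma 2}{Let $y$ be an orthonormal labelling of a finite graph $G$ in
$\Real^d$, and let $\delta>0$. For some $n$ there are a linear isometry
$W:\Real^d\to(\Real^2)^{\otimes n}$ and procedures $\mathcal P_v$, with
projectors $E_v$, such that $\mathcal P_u$ and $\mathcal P_v$ conflict whenever
$u\sim v$, and $\|(1-E_v)Wy_v\|\le\delta$ for all $v$.}

\noindent\emph{Proof.} We prove the statement for all $k$-colourable graphs, all
labellings and all $\delta$, by induction on $k$. If $k=1$ there are no edges,
and we take any isometry and procedures that always accept. Let $k\ge2$ and let
$U$ be one colour class. Apply Lemma 1 with accuracy $\delta/2$ to obtain
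$\Omega$, $z$, $J$ and the $\pi_u$.

\medskip\noindent\emph{A graph with fewer colours.} Let $G'$ have as vertices
the pairs $(v,z)$, where $v\notin U$ and $z$ is obtained from $z_v$ by permuting
coordinates. Join $(v,z)$ to $(v',z')$ if $v\sim v'$ and $z\cdot z'=0$. This
graph is finite and $(k-1)$-colourable, and $(v,z)\mapsto z$ is an orthonormal
labelling of it. The induction hypothesis, with accuracy $\delta/2$, gives an
isometry $W'$ from $\Real^\Omega$ into a set of qubits and procedures $\mathcal
P'_{(v,z)}$ on them.

\medskip\noindent\emph{The encoding.} Let $R$ be the set of permutations $r$ of
$\Omega$ with $r^2=1$. It is finite and closed under conjugation. For $r\in R$
define an isometry $K_r:\Real^\Omega\to\Real^2\otimes\Real^\Omega$, which
creates one flag qubit, by
\begin{equation}
    K_r\phi=\ket0\otimes\frac{\phi+r\phi}2+\ket1\otimes\frac{\phi-r\phi}2
    =\frac{\ket+\otimes\phi+\ket-\otimes r\phi}{\sqrt2}.
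    \label{eq:flag}
\end{equation}
For a sequence $r_1,\dots,r_m\in R$, to be chosen below, put
\begin{equation}
    L=W'K_{r_m}\cdots K_{r_1},\qquad W=LJ,
\end{equation}
where each map acts on the factor $\Real^\Omega$ and leaves earlier flags
untouched. The flags come first in the order of measurement, in the order of
their creation, followed by the qubits of $W'$.

\medskip\noindent\emph{The procedures.} For $u\in U$, the procedure $\mathcal
P_u$ remembers an element $\rho\in R$, initially $\pi_u$. At flag $t$ it acts as
follows.
\begin{itemize}
\item If $\rho=r_t$, it measures in the standard basis and stops, accepting on
$1$ and rejecting on $0$.
\item Otherwise it measures in the diagonal basis, and on the outcome $-$
replaces $\rho$ by $r_t\rho r_t$.
\end{itemize}
If it has not stopped after $m$ flags, it rejects.

For $v\notin U$, the procedure $\mathcal P_v$ remembers a vector $z$, initially
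$z_v$. At flag $t$ it acts as follows.
\begin{itemize}
\item If $r_tz=z$, it measures in the standard basis. It continues on $0$, and
stops and rejects on $1$.
\item Otherwise it measures in the diagonal basis, and on the outcome $-$
replaces $z$ by $r_tz$.
\end{itemize}
After $m$ flags it runs $\mathcal P'_{(v,z)}$ on the remaining qubits, with the
current $z$.

\medskip\noindent\emph{Adjacent procedures conflict.} Since $U$ is independent,
there are two cases.

Let $u\in U$ and $v\sim u$, and suppose that two accepted records of $\mathcal
P_u$ and $\mathcal P_v$ do not conflict. We claim that their memories satisfy
$\rho z=z$ until $\mathcal P_u$ stops. This holds initially by \eqref{eq:perm}.
Consider a flag that $\mathcal P_u$ measures in the diagonal basis. If $\mathcal
P_v$ does too, the outcomes agree, so $(\rho,z)$ is unchanged or becomes
$(r_t\rho r_t,r_tz)$. If $\mathcal P_v$ uses the standard basis, then $z$ is
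unchanged and $r_tz=z$, so both $\rho$ and $r_t\rho r_t$ fix $z$. This proves
the claim. Since $\mathcal P_u$ accepts, it reaches a flag with $\rho=r_t$ and
records $1$ in the standard basis. There $r_tz=z$, so $\mathcal P_v$ uses the
same basis and, since it accepts, records $0$. This is a conflict, contrary to
our assumption.

Now let $v\sim v'$ both lie outside $U$, and take two accepted records with no
conflict on the flags. Their memories $z,z'$ are initially orthogonal, and they
remain so. If both procedures use the diagonal basis, the same permutation is
applied to both vectors. If only the first does, then $r_tz'=z'$, so
$(r_tz)\cdot z'=z\cdot z'$, and likewise if only the second does. If neither
does, nothing changes. After the flags, $(v,z)$ and $(v',z')$ are therefore
adjacent in $G'$, and the records conflict on the remaining qubits.

\medskip\noindent\emph{Each procedure accepts its own vector.} Suppose that the
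unmeasured qubits are in the state $W'K_{r_m}\cdots K_{r_t}\phi$, with $\phi$ a
unit vector that we call the current vector. By \eqref{eq:flag}, measuring flag
$t$ in the diagonal basis gives each outcome with probability $1/2$, and the new
current vector is $\phi$ on $+$ and $r_t\phi$ on $-$. Measuring it in the
standard basis gives $0$ with certainty if $r_t\phi=\phi$, and $1$ with
certainty if $r_t\phi=-\phi$. In these two cases the current vector is
unchanged.

Run $\mathcal P_v$, with $v\notin U$, on $Lz_v$. The current vector always
equals the memory $z$. So the procedure never rejects at a flag, and ends by
running $\mathcal P'_{(v,z)}$ on $W'z$. It rejects with probability at most
$\delta^2/4$, whatever the sequence $r_1,\dots,r_m$.

Run $\mathcal P_u$, with $u\in U$, on $Lz_u$. The current vector and the memory
always satisfy $\rho\phi=-\phi$, so the procedure accepts with certainty if it
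meets a flag with $r_t=\rho$. Draw $r_1,\dots,r_m$ independently and uniformly
from $R$. The memory before flag $t$ depends only on $r_1,\dots,r_{t-1}$ and on
earlier outcomes, which are fair bits whatever the sequence is. Given that the
procedure has not yet stopped, $r_t=\rho$ thus has probability $1/|R|$. The
rejection probabilities, summed over $u\in U$, therefore have mean
\begin{equation}
    |U|\,\bigl(1-1/|R|\bigr)^m .
\end{equation}
Take $m$ so large that this is at most $\delta^2/4$, and fix one sequence for
which the sum does not exceed its mean.

We now have $\|(1-E_v)Lz_v\|\le\delta/2$ for every vertex $v$. Since
$\|Wy_v-Lz_v\|=\|Jy_v-z_v\|\le\delta/2$, the lemma follows. \hfill$\square$

\subsection*{From procedures to tests: proof of Result 1}
Complete each $y_v$ to an orthonormal basis $y_v,y_{v,2},\dots,y_{v,d}$. Add to
$G$ a vertex $(v,j)$ for each new vector, adjacent only to $v$. Apply Lemma 2 to
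this graph with $\delta=\epsilon/(2\sqrt d)$. As $E_vE_{(v,j)}=0$,
\begin{equation}
    \|E_vWy_{v,j}\|=\|E_v(1-E_{(v,j)})Wy_{v,j}\|\le\delta .
\end{equation}
The operator $E_vW-Wy_vy_v^T$ thus sends each vector of an orthonormal basis to
a vector of length at most $\delta$, and so has norm at most $\sqrt d\,\delta$.
For every unit vector $\phi$ it follows that
\begin{equation}
    \bigl|\,\|E_vW\phi\|^2-(y_v\cdot\phi)^2\bigr|\le2\sqrt d\,\delta=\epsilon .
    \label{eq:born}
\end{equation}
We now discard the added vertices.

Next we remove any unwanted exclusivity. Put in front $|V|+1$ further qubits, in
the state $\ket0$, which every procedure measures in the standard basis. Call
the outcomes $c_*$ and $(c_v)_{v\in V}$. If $c_*=0$, the procedure for $v$
continues as before. If $c_*=1$, it stops, and accepts exactly when $c_v=1$ and
$c_u=0$ for all $u\sim v$. The probabilities in \eqref{eq:born} are unchanged.
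Accepted records of adjacent vertices $u,v$ still conflict: at $c_*$ if it
differs, at $c_v$ if both have $c_*=1$, and as before if both have $c_*=0$.

Finally, identify bases with treatments. Let $T_v$ be the test with $X=v$ that
accepts the strings $(s,a)$ which are accepted records of the procedure for $v$.
The only observed parent of $A_t$ is $S_t$, so conflicting records are exclusive
events, and the tests realize $G$. Let the treatments follow the procedure for
$v$ when $X=v$. Then \eqref{eq:born} is statement (b).

For an independent set $I$, consider the deterministic strategy with this same
rule for the treatments and with constant outcomes: $c_*=1$, $c_v=1$ exactly for
$v\in I$, and all others $0$. It passes precisely the tests in $I$. Hence every
point of $\STAB(G)$ is classical, and non-adjacent tests are not exclusive. This
proves (a). The last assertion of Result 1 follows from (b) and the definition
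of $\THB(G)$. \hfill$\square$

\subsection*{Bell scenarios do not approach the Lov\'asz number of every graph}
We use Gleason's theorem \cite{gleason1957} in the following form. Write $P_v$
for the projector onto a line $v$ through the origin of $\Real^3$, and call
three mutually orthogonal lines a \emph{frame}. A non-negative function on lines
with the same sum on every frame has the form $v\mapsto\tr(MP_v)$ for a real
symmetric matrix $M$. By adding a constant, the same holds for bounded
functions. Combining this theorem with compactness to obtain a finite
configuration is an idea we take from \cite{hrushovski2004}.

\medskip\noindent\emph{Observables on the edges.} Take a realization of a graph
in a Bell scenario, and a quantum strategy with test projectors $E_v$. For an
edge $\{u,v\}$, with its ends in a fixed order, let $C$ be the set of parties
that have the same setting in $T_u$ and $T_v$. By exclusivity, no string
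accepted by $T_u$ agrees on $C$ with a string accepted by $T_v$. Let $F_{uv}$ be
the projector for the event that the parties in $C$, at these settings, produce
the restriction of a string accepted by $T_u$. Put $F_{vu}=1-F_{uv}$. Both are
functions of the joint measurement made in either test. Therefore, for all
neighbours $v,v'$ of any vertex $u$,
\begin{equation}
    F_{uv}+F_{vu}=1,\qquad F_{uv}E_u=E_u,\qquad F_{uv}E_v=0,\qquad
    [F_{uv},F_{uv'}]=0 .
    \label{eq:edge}
\end{equation}

\medskip\noindent\emph{Passing to all lines.} For a finite set $\mathcal B$ of
frames, let $G_{\mathcal B}$ be the orthogonality graph of their lines, and let
$w_v$ be the number of frames in $\mathcal B$ containing $v$. Each frame
contributes at most $1$ to the weighted sum, with equality for the labelling
given by the lines themselves. Thus $\theta(G_{\mathcal B},w)=|\mathcal B|$.

Suppose that Result 3 is false. Then for every $\mathcal B$ and $\epsilon>0$
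there are projectors obeying \eqref{eq:edge} on $G_{\mathcal B}$ and a unit
vector $\psi$ such that
\begin{equation}
    \Bigl\|\psi-\sum_{v\in B}E_v\psi\Bigr\|^2=1-\sum_{v\in B}p(T_v)\le\epsilon
    \qquad\text{for all }B\in\mathcal B .
\end{equation}
The pairs $(\mathcal B,\epsilon)$ form a directed set under increasing $\mathcal
B$ and decreasing $\epsilon$. Take the ultraproduct of these Hilbert spaces and
operators along an ultrafilter containing all its tails, setting undefined
operators to zero. Each relation in \eqref{eq:edge} holds on a tail. We obtain a
unit vector $\psi$ and projectors $E_v,F_{uv}$ that obey \eqref{eq:edge} on the
orthogonality graph of \emph{all} lines, with $\sum_{v\in B}E_v\psi=\psi$ for
every frame $B$.

For each vector $\zeta$, Gleason's theorem now gives a matrix $M_\zeta$ with
\begin{equation}
    \mathrm{Re}\langle\zeta|E_v\psi\rangle=\tr(M_\zeta P_v),\qquad
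    \mathrm{Re}\langle\zeta|\psi\rangle=\tr M_\zeta .
    \label{eq:gleason}
\end{equation}
In particular $p_v=\|E_v\psi\|^2$ equals $\tr(M_\psi P_v)$, with $\tr M_\psi=1$,
and its average over all lines is $1/3$.

\medskip\noindent\emph{A bound at each vertex.} Fix a line $u$ and put
$\psi'=(1-E_u)\psi$. If $v_1,v_2,v_3$ are distinct lines orthogonal to $u$,
their projectors span the symmetric operators on the plane $u^\perp$. So
$1-P_u=\sum_ic_iP_{v_i}$ for some real $c_i$. As \eqref{eq:gleason} holds for
all $\zeta$, we get $\psi'=\sum_ic_iE_{v_i}\psi$, and \eqref{eq:edge} gives
\begin{equation}
    F_{uv_1}F_{uv_2}F_{uv_3}\psi'=0 .
\end{equation}
Consequently, for any distinct lines $v_1,\dots,v_k$ orthogonal to $u$, the
vector $\psi'$ is supported on joint eigenspaces where at most two of the
commuting projectors $F_{uv_i}$ equal $1$. Since $F_{uv}\ge E_u$, we have
$\|F_{uv}\psi\|^2=p_u+\|F_{uv}\psi'\|^2$, and hence
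\begin{equation}
    \sum_{i=1}^k\|F_{uv_i}\psi\|^2\le k\,p_u+2 .
    \label{eq:star}
\end{equation}

\medskip\noindent\emph{Counting orthogonal pairs.} Take any $N$ lines with $e$
orthogonal pairs among them, and sum \eqref{eq:star} over these lines. Each pair
contributes $\|F_{uv}\psi\|^2+\|F_{vu}\psi\|^2=1$ on the left, so
$e\le\sum_u\deg(u)\,p_u+2N$. This also holds for every rotated copy of the
configuration. Averaging over rotations gives $e\le2e/3+2N$, that is,
\begin{equation}
    e\le6N .
    \label{eq:sparse}
\end{equation}
The point-line grid of Elekes \cite{elekes2002} contradicts this. Take the lines
spanned by the integer vectors
\begin{equation}
    (i,j,1),\quad 1\le i\le k,\ 1\le j\le2k^2,\qquad\text{and}\qquad
    (b,-1,c),\quad 1\le b\le k,\ 1\le c\le k^2 .
\end{equation}
These are $N=3k^3$ distinct lines. Each choice of $i,b,c$ gives an orthogonal
pair with $j=bi+c$, so $e\ge k^4$. For $k=19$ this violates \eqref{eq:sparse}.
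Result 3 therefore holds for one of the graphs $G_{\mathcal B}$.
\hfill$\square$

\end{document}
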